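# Tensor Discriminant Analysis without Eigenvalue Bounds: Exact Sample Size, a Topological Threshold, and Polynomial Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for tensor discriminant analysis usually assume well-conditioned mode covariances. We determine how many training tensors are needed when the covariances are unrestricted and the discriminant tensor has CP rank at most $R$. Let $d_1$ be the longest mode and $p$ the product of the other dimensions. With $n$ training tensors, the minimax error tends to zero as the classes separate if and only if $np-d_1$ is at least the dimension of the set of rank-$R$ slices. Classification therefore becomes possible before the sample discriminant tensor or the maximum likelihood estimator exists.

A second threshold decides whether a rule that may abstain can ever give an almost certain answer. This threshold is topological. For rank one and format $(nq^2-q)\times q\times q$ with $q\ge2$, such a rule exists exactly when $q\in\{2,4,8\}$. We also show that the minimax error cannot decay faster than a power of the signal-to-noise ratio, and we find the exact power for elongated formats.

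## 1 Introduction

Tensor discriminant analysis can work with few observations because each observation carries many fibers along every mode. Chen, Han and Li (2025) combine this feature with a CP low-rank discriminant tensor and obtain minimax misclassification rates. They note that their sample discriminant tensor is defined once each class has more than $\max_m d_m/d_{-m}$ observations. Their risk bounds also require the eigenvalues of $\otimes_m\Sigma_m$ to lie in a fixed interval $[C_0^{-1},C_0]$.

This eigenvalue condition depends on the coordinates used. An invertible linear map along any mode preserves tensor normality, the CP rank of the discriminant and the Bayes error, but it can make the condition number arbitrarily large. We therefore ask: *how many training tensors does the model require without an eigenvalue bound, and does low CP rank reduce that number?*

The answer depends on the integer
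$$k=n\,d_2\cdots d_M-d_1,$$
where $n$ is the total training size and $d_1$ is the longest mode. It must be compared with two invariants of the slices of CP rank at most $R$. One is their dimension $s$. The other is the least number $\mu\le s$ of linear forms with no common nonzero root among these slices and their limits.

| Condition | What becomes possible as the classes separate |
|---|---|
| $k\ge1$ | beating a fair coin (for $n\ge4$) |
| $k\ge\mu$ | answering almost without error, with positive probability |
| $k\ge s$ | error tending to zero |

Each condition is necessary and sufficient. The last two hold for every format, every rank and every $n\ge2$.

### 1.1 Related Work and What Is New

**Tensor classification.** Pan, Mai and Zhang (2019) and Chen, Han and Li (2025) study plug-in rules under bounded eigenvalues. We bound the risk of all rules over unrestricted covariances.

**Sample size for Kronecker covariances.** The closest exact results concern the existence of the maximum likelihood estimator. They are due to Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) for matrices, and to Derksen, Makam and Walter (2022) for tensors. Zhan and Katzfuss (2026) treat sparse Cholesky estimators, and Franks et al. (2021) give estimation bounds free of condition numbers. With two unknown means, both the unrestricted likelihood estimator and the sample discriminant tensor need $k\ge2p$, where $p=d_2\cdots d_M$. Our classification threshold $s$ is at most $p$. We know of no earlier exact threshold for this classification problem.

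**Borrowed ideas.** Equivariance under triangular matrices goes back to James and Stein (1961) and was used for tensors by Gerard and Hoff (2015). Passing to the row space of a matricization underlies the castling transforms used by Derksen, Makam and Walter. Nonsingular bilinear maps govern typical tensor ranks in Sumi, Miyazaki and Sakata (2017). Lemma B.5 uses the Hellinger method of Ibragimov and Has'minskii (1981).

### 1.2 Notation and Organization

Throughout, $M\ge2$ and $d_1\ge\dots\ge d_M\ge2$. We put $d_{-m}=\prod_{l\ne m}d_l$ and $p=d_{-1}$. The space of mode-1 slices is $W=\mathbb R^{d_2\times\cdots\times d_M}$. We write $\times_m$ for the mode product, $\mathrm{mat}_m$ for matricization, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

Except in Theorem 3.4 and its proof, constants $c,C>0$ may depend on the dimensions, the rank and the sample sizes. They never depend on the means, the covariances or $\Delta$. A random variable $X$ is *tight* if $\mathbb P(X>K)\to0$ as $K\to\infty$, uniformly over parameters and labels.

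**Organization.** Section 2 gives the model and the classifiers, Section 3 states the results, and Section 4 concludes. Proofs and lemmas are in the supplementary material.

## 2 CP Tensor Discriminant Analysis: The Unrestricted Model

### 2.1 Model and Minimax Risk

Class $j\in\{1,2\}$ is tensor normal with mean $\mathcal M_j$ and common mode covariances $\Sigma_1,\dots,\Sigma_M\succ0$. Put $\mathcal D=\mathcal M_2-\mathcal M_1$ and $\mathcal B=\mathcal D\times_{m=1}^M\Sigma_m^{-1}$. For $R\ge1$, the parameter space is
$$\Theta(\Delta)=\{(\mathcal M_1,\mathcal M_2,\Sigma_1,\dots,\Sigma_M):\ \operatorname{rank}_{\rm CP}\mathcal B\le R,\ \langle\mathcal B,\mathcal D\rangle\ge\Delta^2\}.$$
We observe $n_j\ge1$ training tensors from class $j$, with $n=n_1+n_2$, and a test tensor whose label $y$ is uniform. The minimax risk is
$$\mathcal R^*(\Delta)=\inf_{\hat y}\ \sup_{\Theta(\Delta)}\mathbb P(\hat y\ne y).$$
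Rules may be randomized, and the probability includes the training sample.

We say that *certification is possible* if there are rules $\hat y_\Delta\in\{1,2,\text{abstain}\}$ such that, as $\Delta\to\infty$,
$$\sup_{\Theta(\Delta)}\mathbb P(\hat y_\Delta=3-y)\to0,\qquad \liminf\ \inf_{\Theta(\Delta)}\mathbb P(\hat y_\Delta=y)>0.$$

Let $\mathcal C\subset W$ be the closure of the set of slices of CP rank at most $R$. Define
$$k=np-d_1,\qquad s=\dim\mathcal C,\qquad \alpha=k-s+1,$$
$$\mu=\min\{j:\text{ some linear map }W\to\mathbb R^j\text{ has no zero in }\mathcal C\setminus\{0\}\}.$$
A generic subspace of codimension $s$ misses $\mathcal C\setminus\{0\}$, so $1\le\mu\le s\le p$. For $M=2$ we have $\mu=s=p$. For $M=3$ and $R\le d_3$ we have $s=R(d_2+d_3-R)$.

Take $n$ orthonormal contrasts of the $n+1$ observed tensors and stack them along a new mode. With Cholesky factorizations $\Sigma_m=L_mL_m^\top$, this gives
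$$\mathcal Y=(\mathcal Z+\mathcal T\circ c_y)\times_{m=1}^ML_m,\qquad \mathcal T=\mathcal B\times_{m=1}^ML_m^\top. \tag{1}$$
Here $\mathcal Z$ is standard Gaussian, $\mathcal T$ has CP rank at most $R$, and $\|\mathcal T\|\ge\Delta$. The known vector $c_y\in\mathbb R^n$ holds the contrasts of the indicator of class 2 when the test label is $y$. Since $n_1,n_2\ge1$, the vectors $c_1,c_2$ are linearly independent. Put $\bar c_j=c_j/\|c_j\|$.

Let $\mathcal Y^{(j)}$ be the $n-1$ tensors obtained by contracting $\mathcal Y$ with an orthonormal basis of $c_j^\perp$ whose last vector lies in $\operatorname{span}(c_1,c_2)$. If $y=j$, all of them are centered. Otherwise the last has mean $b\mathcal D$ for a constant $b\ne0$, and the others are centered. The $n-2$ contractions along $\{c_1,c_2\}^\perp$ are called the *residuals*.

### 2.2 Classification Rules

The first rule needs no rank assumption and estimates no covariance. Given tensors $\mathcal X_1,\dots,\mathcal X_N$ with $d_m\le Nd_{-m}$ for all $m$, stack them. Let $A_m$ consist of the first $d_m-1$ columns of the mode-$m$ matricization of the stack, in lexicographic order. Define vectors $\varphi_m$ and a homogeneous polynomial $P$ by
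$$\langle\varphi_m,x\rangle=\det[A_m,x],\qquad P(\mathcal X_1,\dots,\mathcal X_N)=\mathcal X_N\times_{m=1}^M\varphi_m^\top.$$

**Algorithm 1 (Polynomial rule, for $k\ge p$).** Output the $j$ that minimizes $|P(\mathcal Y^{(j)})|$.

The second rule uses the CP rank. For large $\Delta$, the row space of $\mathrm{mat}_1(\mathcal Y)$ nearly contains a low-rank slice multiplied by $c_y$. This row space does not depend on $L_1$.

**Algorithm 2 (Row-space rule).** Given invertible matrices $F_2,\dots,F_M$, let $\hat S\subset W\otimes\mathbb R^n$ be the row space of $\mathrm{mat}_1(\mathcal Y\times_{m=2}^MF_m^{-1})$. Output the $j$ that minimizes
$$\hat t_j=\min\{\operatorname{dist}(w\otimes\bar c_j,\hat S):\ w\in\mathcal C,\ \|w\|=1\}.$$

The matrices $F_m$ can be crude. It suffices that the condition number $\kappa$ of $G=\otimes_{m\ge2}F_m^{-1}L_m$ be tight. The next procedure achieves this from one centered tensor if $M\ge3$, and from two if $M=2$.

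**Procedure 3 (Frames).** For each $m\ge2$, do the following.

1. Let $A$ be the $d_m\times d_m$ matrix with rows indexed by mode $m$, columns indexed by the first $d_m$ indices of mode 1, and all other indices equal to 1.
2. Define $B$ in the same way with one of the other indices equal to 2. If $M=2$, take $B$ from the second tensor.
3. Let $J$ be the traceless part of $BA^{-1}$, scaled by a positive number so that $|\operatorname{tr}J^2|=1$.
4. Output $F_m=[e,Je,\dots,J^{d_m-1}e]$, where $e$ is the last basis vector.

## 3 Theoretical Analysis

**Exact sample size.** The main result locates the three thresholds.

**Theorem 3.1.** *Fix the dimensions, $R$, $n_1$ and $n_2$.*

*(i) $\mathcal R^*(\Delta)\to0$ as $\Delta\to\infty$ if and only if $k\ge s$.*

*(ii) Certification is possible if and only if $k\ge\mu$.*

*(iii) If $k\le0$, then $\mathcal R^*(\Delta)=1/2$ for every $\Delta>0$. If $k\ge1$, and either $n\ge4$ or both $n\ge3$ and $M\ge3$, then $\lim_{\Delta\to\infty}\mathcal R^*(\Delta)<1/2$.*

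The least training size that allows vanishing error is thus $\max\{2,\lceil(d_1+s)/p\rceil\}$.

**Remark 1.** Low rank does not move this threshold for matrices, where $s=p$, but it can for higher orders. In format $1741\times30\times30$, one tensor per class suffices for $R=1$. Three tensors are needed without a rank constraint, and four are needed to form the sample discriminant tensor.

The number $s$ is a parameter count, whereas $\mu$ depends on real topology. For $M=3$ and $R=1$, the condition $k\ge\mu$ says that there is a bilinear map $\mathbb R^{d_2}\times\mathbb R^{d_3}\to\mathbb R^k$ that vanishes only when an argument is zero. For $d_2=d_3=k=q$, such a map is a real division algebra. These exist exactly for $q\in\{1,2,4,8\}$ (Bott and Milnor, 1958; Kervaire, 1958).

**Corollary 3.2.** *Let $R=1$ and $n,q\ge2$. In format $(nq^2-q)\times q\times q$, certification is possible if and only if $q\in\{2,4,8\}$.*

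**Misclassification error.** Under an eigenvalue bound, the nearest-centroid rule already has error at most $Ce^{-c\Delta^2}$. Without the bound, no rule does.

**Theorem 3.3.** *Let $k\ge s$ and $\Delta\ge1$. Then $\mathcal R^*(\Delta)\ge c\Delta^{-\alpha}$. If also $n\ge3$ and $d_1\ge1536\,Md_2$, then*
$$c\,\Delta^{-(np-d_1-s+1)}\le\mathcal R^*(\Delta)\le C\,\Delta^{-(np-d_1-s+1)}.$$

The constant 1536 is not optimized. All the lower bounds above hold even if $\Sigma_2,\dots,\Sigma_M$ are known.

**High dimensions.** The preceding results fix the dimensions. A complementary bound shows that order $1+d_1/p$ additional observations replace the eigenvalue condition uniformly in the dimensions. Let $\mathcal R^*_{C_0}$ be the minimax risk when the eigenvalues of $\otimes_m\Sigma_m$ are confined to $[C_0^{-1},C_0]$.

**Theorem 3.4.** *There are $c,C>0$ depending only on $M$ such that, whenever $N\ge C(1+d_1/p)$,*
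$$\mathcal R^*(\Delta;\,n_1+N,n_2)\le\mathcal R^*_{3^M}(\Delta;\,n_1,n_2)+Ce^{-cN}.$$

## 4 Conclusion

With unrestricted covariances, tensor classification has its own sample size threshold, strictly below that of the likelihood estimator. CP rank enters through two invariants of the low-rank slices, one dimensional and one topological.

Two questions remain open. We have not decided whether a coin can be beaten when $1\le k<\mu$ and either $n=2$ or $(n,M)=(3,2)$. We have also not found the exact error exponent for formats that are not elongated. Algorithm 2 involves a nonconvex minimization, and we make no claim about its computational cost.

---

# Supplementary Material

We use three published facts.

- **(F1)** For a nonzero polynomial $Q$ of degree at most $g$ in standard Gaussian variables, $\mathbb P(|Q|\le\varepsilon\|Q\|_{L^2})\le Cg\,\varepsilon^{1/g}$ (Carbery and Wright, 2001). With Markov's inequality, this bounds $\operatorname{Var}\log|Q|$ in terms of $g$ alone.
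- **(F2)** A semialgebraic set is a finite union of smooth manifolds and has the same dimension as its closure. It is Lebesgue null if its interior is empty (Bochnak, Coste and Roy, 1998). If it is bounded and has dimension $r$, it has $\varepsilon$-nets of size at most $C\varepsilon^{-r}$ for $\varepsilon\le1$ (Yomdin and Comte, 2004).
- **(F3)** Under Haar measure on the real groups $GL(d)$ or $SL(d)$, the logarithms $a_i$ of the singular values have density proportional to $\prod_{i<j}\sinh|a_i-a_j|$ (Helgason, 1984, Chapter I).

Write $Z=\mathrm{mat}_1(\mathcal Z)$ and $T=\mathrm{mat}_1(\mathcal T)$. Let $T\otimes c_y$ be the matrix with rows $T_i\otimes c_y$, and let $S$ be the row space of $Z+T\otimes c_y$. Define $t_j$ like $\hat t_j$, with $S$ in place of $\hat S$. Then
$$\kappa^{-1}t_j\le\hat t_j\le\kappa t_j,\qquad t_y\le C\|Z\|/\Delta. \tag{2}$$
The first bound holds because $G$ preserves $\mathcal C$. The second holds because some row of $T$ has norm at least $\Delta/\sqrt{d_1}$, and every row lies in $\mathcal C$.

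## A Proofs for Theorems in Section 3

### A.1 Lower Bounds in Theorems 3.1 and 3.3

**Step I. A reduced experiment.** Take $\Sigma_m=I$ for $m\ge2$ and
$$L_1=\begin{pmatrix}I&0\\ \beta^\top&\delta\end{pmatrix},\qquad \mathcal D=e_{d_1}\circ w,$$
where $w\in W$ has CP rank at most $R$. Then $\mathcal T=\mathcal D/\delta$, so the parameter lies in $\Theta(\Delta)$ if $\|w\|\ge\delta\Delta$. The first $d_1-1$ rows of $\mathrm{mat}_1(\mathcal Y)$ form a standard Gaussian matrix $Z_0$. The last row is $\beta^\top Z_0+w\otimes c_y+\delta z$, with $z$ standard Gaussian.

Let $H$ be the row space of $Z_0$, and let $\Pi$ project onto $H^\perp$, which has dimension $(k+1)_+$. Take independent priors $w\sim\pi$, $\beta\sim N(0,\tau^2I)$ and $\mathcal M_1\sim N(0,\tau'^2I)$. Let $\tau'\to\infty$ and then $\tau\to\infty$.

A fixed shift of a Gaussian with diverging scale is negligible in total variation. Hence the grand mean may be replaced by $\mathcal M_1$, and the component of the last row in $H$ by $\beta^\top Z_0$. Neither carries information about $y$. It therefore suffices to consider rules based on
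$$(H,x),\qquad x=\Pi(w\otimes c_y+\delta z).$$
Let $Q_y$ be the law of this pair. If $\|w\|\ge\delta\Delta$ almost surely, then
$$\mathcal R^*(\Delta)\ge\tfrac12\int\min(dQ_1,dQ_2). \tag{3}$$

**Step II. The case $k\le0$.** Take $\delta=1/\Delta$. If $k<0$, then $x=0$ and $Q_1=Q_2$.

If $k=0$, take $w=tw_0$, where $w_0$ is a unit rank-one slice, $t$ has a random sign, and $\log|t|$ is uniform on $[0,L]$. Given $H$, the scalar $x$ has the law of $a_yt+\delta N(0,1)$, and $a_1a_2\ne0$ almost surely. The total variation distance between the two laws is at most $|\log|a_1/a_2||/L$. Letting $L\to\infty$ in (3) gives $\mathcal R^*(\Delta)=1/2$.

Certification is then impossible, since replacing abstentions by coin tosses would give risk below $1/2$.

**Step III. The bound $\mathcal R^*(\Delta)\ge c\Delta^{-\alpha_+}$ for $k\ge1$.** Take $\delta=1/\Delta\le1$ and $r=\min(s,k+1)$. By (F2), the slices of rank at most $R$ contain a smooth $r$-dimensional manifold through some $w_0$ with $\|w_0\|=2$. Let $U$ be its tangent space at $w_0$.

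The vector $v_0=w_0\otimes(c_1-c_2)$ lies in neither $U\otimes c_1$ nor $U\otimes c_2$, and $r+d_1-1\le np$. So there is a $(d_1-1)$-dimensional space $H_0\ni v_0$ that meets both trivially.

Let $\pi$ be uniform on a small patch of the manifold around $w_0$. For $H$ in a small neighborhood $\mathcal N$ of $H_0$, the maps $w\mapsto\Pi(w\otimes c_y)$ are uniformly bi-Lipschitz on the patch. The conditional densities $q_y$ of $x$ given $H\in\mathcal N$ therefore satisfy
$$q_y\le C\delta^{\,r-k-1}. \tag{4}$$
For independent $w,w'\sim\pi$, put $v=w\otimes c_1-w'\otimes c_2$. Convolving the two Gaussian kernels gives
$$\int q_1q_2\,dx\ge c\,\delta^{-k-1}\,\mathbb P(\operatorname{dist}(v,H)\le\delta\mid H).$$

The spaces containing $v_0$ form a submanifold of codimension $k+1$ through $H_0$, and $\operatorname{dist}(v_0,H)$ is Lipschitz in $H$. By rotation invariance, after shrinking the patch,
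$$\mathbb P(H\in\mathcal N,\ \operatorname{dist}(v,H)\le\delta\mid v)\ge c\,\delta^{k+1}.$$
Thus $\mathbb E[1_{\mathcal N}\int q_1q_2\,dx]\ge c$. Since $\min(q_1,q_2)=q_1q_2/\max(q_1,q_2)$, (3) and (4) give $\mathcal R^*(\Delta)\ge c\delta^{k+1-r}$. This proves necessity in Theorem 3.1(i) and the lower bound in Theorem 3.3.

**Step IV. No certification for $1\le k<\mu$.** Let $\Psi(\xi)=\sum_{i\le R}\xi_{i2}\circ\cdots\circ\xi_{iM}$, and take $w=\Psi(\xi)$ with $\xi$ standard Gaussian. With $\delta=\Delta^{-2}$, the prior probability of $\Theta(\Delta)$ tends to one.

Represent $H^\perp$ as the row space of a $(k+1)\times np$ Gaussian matrix. In the resulting coordinates, $w\mapsto\Pi(w\otimes c_y)$ is a nondegenerate Gaussian matrix $A:W\to\mathbb R^{k+1}$. We claim that, for almost every $A$, the law of $A\Psi(\xi)$ is equivalent to Lebesgue measure.

The derivative $d\Psi$ has generic rank $s\ge k+1$. So $A\,d\Psi(\xi)$ is onto for almost every $(A,\xi)$, which gives absolute continuity.

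For the converse, call $(A,x)$ *good* if $x=A\Psi(\xi)$ for some $\xi$ at which $A\,d\Psi(\xi)$ is onto. At a good pair, the law of $A\Psi(\xi)$ dominates a multiple of Lebesgue measure near $x$. The good pairs form a semialgebraic set, so by (F2) it suffices to show that they are dense.

Fix $(A,x)$ with $x\ne0$. Since $k<\mu$, the induced map $W\to\mathbb R^{k+1}/\mathbb Rx$ kills some nonzero $w\in\mathcal C$. Approximate $w$ by a point $\Psi(\xi)$ at which $d\Psi(\xi)$ has rank $s$. A small change in $A$ gives $A\Psi(\xi)=\lambda x$ with $\lambda\ne0$. A further small change, keeping this identity, makes $A$ surjective on the range of $d\Psi(\xi)$. Dividing the mode-2 factors by $\lambda$ shows that the perturbed pair is good. This proves the claim.

As $\delta\to0$, the laws $Q_1$ and $Q_2$ therefore converge in total variation to mutually absolutely continuous limits. If a rule outputs $j$ with vanishing probability under $Q_{3-j}$, it also does so under $Q_j$. Certification is impossible. ∎

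### A.2 Upper Bounds in Theorem 3.1

If $k\ge p$, then $d_m\le(n-1)d_{-m}$ for every $m$. Lemma B.1 gives $\mathcal R^*(\Delta)\to0$, which implies all three positive assertions. Assume from now on that $1\le k<p$, so that $d_1>(n-1)p$. In Steps I–III we have $\mu\le k<p$, and hence $M\ge3$.

**Step I. Tight frames without knowing the label.** Keep the first $d_2$ mode-1 slices. Since $L_1$ is triangular, they satisfy (1) with $\mathcal T$ replaced by its leading part $\mathcal T'$. Their format satisfies the hypothesis of Lemma B.1. Apply Algorithm 1 to them to obtain a label $\tilde y$. Then apply Procedure 3 to the first tensor of $\mathcal Y^{(\tilde y)}$.

Every sequence of parameters has a subsequence along which either $\|\mathcal T'\|\to\infty$ or $\mathcal T'$ converges. In the first case, $\tilde y=y$ with probability tending to one, so the centered tensor is used. In the second, the whitened laws of both candidate tensors converge in total variation. In either case Lemma B.2 shows that $\kappa$ is bounded in probability. Hence $\kappa$ is tight.

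**Step II. Vanishing error for $k\ge s$.** By (2), Algorithm 2 can err only if
$$t_{3-y}\le C\kappa^2\|Z\|/\Delta. \tag{5}$$
Lemma B.3 gives $\mathbb P(t_{3-y}\le\varepsilon)\le C\varepsilon^\alpha$, and $\kappa^2\|Z\|$ is tight. So the probability of (5) tends to zero uniformly.

**Step III. Certification for $k\ge\mu$.** Output $j$ if $\hat t_j\le\Delta^{-1/2}<\hat t_{3-j}$, and abstain if there is no such $j$. By (2) and Step I, $\hat t_y\le\Delta^{-1/2}$ with probability tending to one. It remains to prove
$$\inf_{\mathcal T}\mathbb P(t_{3-y}>c)\ge c. \tag{6}$$

Take a singular value decomposition of $T$ and rescale the rows. Then $S$ is distributed as the span of
$$\cos\theta_i\,z_i+\sin\theta_i\,w_i\otimes\bar c_y,\qquad i\le d_1.$$
Here the $z_i$ are standard Gaussian, $w_1,\dots,w_p$ are orthonormal, and $\theta_i=0$ for $i>p$. Allowing $\theta_i\in[0,\pi/2]$ makes the parameter set compact. At each parameter these vectors are almost surely linearly independent, so $\mathbb P(t_{3-y}>c)$ is lower semicontinuous. By compactness, (6) follows if $\mathbb P(t_{3-y}>0)>0$ at each parameter.

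Choose a surjection $\Phi:W\to\mathbb R^k$ with no zero in $\mathcal C\setminus\{0\}$. Choose a linear form $f$ on $\mathbb R^n$ with $f(c_y)=0$ and $f(c_{3-y})=1$. The kernel of $\Phi\otimes f$ has dimension $d_1$ and contains $W\otimes c_y$, so it lies in the support of the law of $S$. It misses $(\mathcal C\setminus\{0\})\otimes c_{3-y}$, and so do all nearby spaces. This proves (6).

**Step IV. Beating a coin.** Under the hypotheses of (iii), there are enough residuals for Procedure 3. Apply it to them, so that $\kappa$ is tight by Lemma B.2.

Multiply mode 1 by a basis of the annihilator of the residual columns, and keep the two contrasts in $\operatorname{span}(c_1,c_2)$. This leaves $q=2p-k$ rows. Given the residuals, the whitened matrix is standard Gaussian plus $T'\otimes c_y$. Here $T'$ is $T$ with its columns projected onto a uniformly distributed $q$-dimensional space, so $\|T\|/\|T'\|$ is tight.

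Draw a uniform $(p-k)$-dimensional space $V\subset W$. Let $\bar c_j^{\perp}$ be a unit vector in $\operatorname{span}(c_1,c_2)$ orthogonal to $c_j$. After applying the $F_m^{-1}$, restrict the rows to
$$(V\otimes\bar c_j)\oplus(W\otimes\bar c_j^{\perp}).$$
Let $D_j$ be the resulting $q\times q$ determinant, using the same bases of $V$ and $W$ for both $j$. All changes of basis cancel in $\Lambda=\log|D_2/D_1|$.

Suppose that $y=1$, the other case being symmetric. Let $P_V$ project onto $G^\top V$, and let $\phi$ be the angle between $c_1$ and $c_2$. The whitened mean matrices for $D_1$ and $D_2$ have row Gram matrices
$$\Omega=\|c_1\|^2\,T'P_VT'^\top\qquad\text{and}\qquad\Omega+\|c_1\|^2\sin^2\!\phi\ T'(I-P_V)T'^\top.$$
By Lemma B.4, the mean $m$ of $\Lambda$ given the residuals and $V$ satisfies
$$m\ge\frac{c\,\|T'(I-P_V)\|^2}{1+\|T'\|^2}\ge0.$$
The space $(G^\top V)^\perp$ contains $G^{-1}\xi$ for a uniform unit vector $\xi$ independent of the residuals. So $\|T'\|/\|T'(I-P_V)\|$ is tight. For $\Delta\ge1$, it follows that $m\ge c_0$ with probability at least $1/2$, for a constant $c_0>0$.

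By (F1), the conditional variance of $\Lambda$ is bounded. Let $\Lambda_L$ be $\Lambda$ clipped to $[-L,L]$. Its conditional mean is at least $\min(m,L/2)-C/L$. Hence $\mathbb E\Lambda_L\ge c_0/4$ for a large constant $L$. The rule that outputs 1 with probability $(1+\Lambda_L/L)/2$ has error at most $1/2-c_0/(8L)$. ∎

### A.3 Upper Bound in Theorem 3.3

Run Algorithm 2 with the matrices of Lemma B.5. Apply Lemma B.3 with $\mathcal E=\{\kappa\ge K\}$ and $\mathcal E^*=\{K^*\ge K\}$. This gives
$$\mathbb P(t_{3-y}\le\varepsilon,\ \|Z\|\ge u,\ \kappa\ge K)\le Ce^{-u^2/4}\,\varepsilon^\alpha K^{-2\alpha-1}.$$
Split the event (5) according to $\kappa\in[2^a,2^{a+1})$ and $\|Z\|\in[u,u+1)$, for integers $a,u\ge0$. Its probability is at most
$$C\sum_{a,u\ge0}e^{-u^2/4}\Big(\frac{4^a(u+1)}{\Delta}\Big)^{\alpha}2^{-a(2\alpha+1)}\le C\Delta^{-\alpha}.\qquad∎$$

### A.4 Proof of Theorem 3.4

The additional observations yield $N-1$ independent centered tensors. Form three batches of size $N'=\lfloor(N-1)/3\rfloor$.

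Let $Z_i$ be independent $a\times b$ standard Gaussian matrices, and let $\Omega\succ0$ be fixed, with trace one and condition number at most $K$. Bernstein's inequality and a $1/4$-net give
$$\mathbb P\Big(\Big\|\frac1{N'}\sum_{i\le N'}Z_i\Omega Z_i^\top-I\Big\|_2>\frac1{10}\Big)\le2\cdot9^ae^{-cN'b/K}. \tag{7}$$

**Step I. The short modes.** Fix $m\ge2$. From each tensor extract the matrix $A$ of Procedure 3. These matrices have the form $X_i=L_mZ_iK^\top$, with $K$ lower triangular. Transpose those in the second batch.

Put $b_t=\min(d_m,\rho^t)$ for a large absolute integer $\rho$, and let $X[a,b]$ denote the leading $a\times b$ block. Set $S_0=1$ and
$$S_t=\sum_iX_i[b_t,b_{t-1}]\,S_{t-1}^{-1}\,X_i[b_t,b_{t-1}]^\top.$$
Use the first batch for odd $t$ and the second for even $t$. Stop at the first odd $t$ with $b_t=d_m$, and put $\hat\Sigma_m=S_t$.

By triangularity, the whitened matrices $\tilde S_t$ obey the same recursion with $Z_i$ in place of $X_i$, up to scalars. We show by induction that their condition numbers are at most 3.

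The matrix $\tilde S_{t-1}$ depends on the current batch only through its first $b_{t-3}\le b_{t-1}/\rho$ columns, and not at all if $t\le2$. Replace those columns by independent copies. Then (7) applies conditionally, with $\Omega\propto\tilde S_{t-1}^{-1}$.

The replacement changes $N'^{-1/2}[Z_1\Omega^{1/2},\dots,Z_{N'}\Omega^{1/2}]$ in spectral norm by at most $C(\sqrt{\rho/N'}+\rho^{-1/2})$, except with probability $Ce^{-cN'b_{t-1}/\rho}$. This is below $1/10$ if we choose first $\rho$ and then $N'$ large. The condition number of $\tilde S_t$ is then at most
$$\Big(\frac{\sqrt{1.1}+0.1}{\sqrt{0.9}-0.1}\Big)^2<3.$$
The $b_t$ grow geometrically, so the failure probabilities sum to at most $Ce^{-cN}$.

**Step II. The long mode.** From the third batch, compute
$$\hat\Sigma_1=\frac1{N'p}\sum_i\mathrm{mat}_1(\mathcal X_i)\big(\otimes_{m\ge2}\hat\Sigma_m^{-1}\big)\mathrm{mat}_1(\mathcal X_i)^\top.$$
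Apply (7) with $a=d_1$, $b=p$ and $K=3^{M-1}$. Except with probability $Ce^{-cN}$, the eigenvalues of $\otimes_m\hat\Sigma_m^{-1/2}\Sigma_m\hat\Sigma_m^{-1/2}$ lie in $[3^{-M},3^M]$.

Multiply the remaining observations by $\hat\Sigma_m^{-1/2}$ along each mode. This preserves the CP rank and the signal-to-noise ratio. Applying a nearly minimax rule for the restricted class proves the theorem. ∎

## B Technical Lemmas

**Lemma B.1.** *If $d_m\le(n-1)d_{-m}$ for all $m$, then the error of Algorithm 1 tends to zero as $\|\mathcal T\|\to\infty$, uniformly over the covariances and without a rank condition.*

*Proof.* Put $N=n-1$. Multiplying the modes by lower triangular matrices $L_m$ replaces $A_m$ by $L_mA_mK_m^\top$. Here $K_m$ is a leading block of the Kronecker product of the other factors. So $\varphi_m$ becomes $\det(L_m)\det(K_m)L_m^{-\top}\varphi_m$, and $P$ is multiplied by a nonzero number depending only on the $L_m$. We may therefore assume that $L_m=I$.

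Let $\partial_{\mathcal T}P$ be the derivative of $P$ in the variable $\mathcal X_N$ along $\mathcal T$. The space $\{\mathcal T:\partial_{\mathcal T}P\equiv0\}$ is invariant under invertible lower triangular matrices in each mode, and hence under all lower triangular matrices. If it were nonzero, it would contain the corner tensor $e_{d_1}\circ\cdots\circ e_{d_M}$.

The corner entry of $\mathcal X_N$ lies in column $Nd_{-m}\ge d_m$ of each matricization, so no $\varphi_m$ depends on it. The derivative of $P$ in that entry is thus $\prod_m(\varphi_m)_{d_m}$. This is a product of minors and is not the zero polynomial. Hence $\mathcal T\mapsto\partial_{\mathcal T}P$ is injective.

As a polynomial in the noise, $P(\mathcal Y^{(3-y)})$ has $b\,\partial_{\mathcal T}P$ as its homogeneous part of degree $\deg P-1$. By equivalence of norms, its $L^2$ norm is at least $c\|\mathcal T\|$. By (F1), its absolute value diverges in probability. The law of $P(\mathcal Y^{(y)})$ does not depend on $\mathcal T$, and the lemma follows. ∎

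**Lemma B.2.** *In Procedure 3, $\kappa$ is a fixed, almost everywhere finite function of the whitened input.*

*Proof.* Let $A_0,B_0,J_0$ be computed from the whitened input. Triangularity gives
$$A=L_mA_0K^\top,\qquad B=L_m(\beta A_0+\gamma B_0)K^\top$$
for an invertible $K$ and scalars $\beta$ and $\gamma>0$. Hence $J=L_mJ_0L_m^{-1}$. Since $e$ is an eigenvector of $L_m$, the matrix $L_m^{-1}F_m$ is a scalar multiple of $[e,J_0e,\dots,J_0^{d_m-1}e]$. This matrix is defined and invertible outside a proper algebraic set. ∎

**Lemma B.3.** *Let $k\ge s$. Let $\mathcal E,\mathcal E^*$ be measurable sets of matrices such that $Z\in\mathcal E$ and $\operatorname{rank}(Z-Z^*)\le1$ imply $Z^*\in\mathcal E^*$. For all $\mathcal T$, $\varepsilon>0$ and $u\ge0$,*
$$\mathbb P(t_{3-y}\le\varepsilon,\ \|Z\|\ge u,\ Z\in\mathcal E)\le Ce^{-u^2/4}\,\varepsilon^\alpha\,\mathbb P(3Z\in\mathcal E^*).$$

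*Proof.* Since $t_{3-y}\le1$, we may assume that $\varepsilon\le1$. Fix a unit $w\in\mathcal C$ and put $v=w\otimes\bar c_{3-y}$. Choose $f\perp W\otimes c_y$ with $\langle v,f\rangle=1$ and with $\|f\|$ independent of $w$.

For $\|h\|\le1/(2\|f\|)$, let $g_h$ act on rows by $x\mapsto x+\langle x,f\rangle h$. This map fixes $W\otimes c_y$ pointwise, sends $v$ to $v+h$, and satisfies $\|g_h-I\|_2\le1/2$.

Let $Z^*$ have the law of $3Z$, and let $S^*$ be the row space of $Z^*+T\otimes c_y$. The rows of $Z^*g_h^{-1}$ have covariance between $4I$ and $36I$. So the density of $Z$ at a point $z$ is at most $Ce^{-\|z\|^2/4}$ times that of $Z^*g_h^{-1}$. Also, $Z^*g_h^{-1}-Z^*$ has rank at most one, and $Z^*g_h^{-1}+T\otimes c_y$ has row space $S^*g_h^{-1}$. Therefore
$$\mathbb P(\operatorname{dist}(v,S)\le2\varepsilon,\ \|Z\|\ge u,\ Z\in\mathcal E)\le Ce^{-u^2/4}\,\mathbb P(\operatorname{dist}(v+h,S^*)\le3\varepsilon,\ Z^*\in\mathcal E^*).$$

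Average over $h$. Since $S^*$ has codimension $k$, the right side becomes at most $Ce^{-u^2/4}\varepsilon^k\,\mathbb P(Z^*\in\mathcal E^*)$. Finally, sum over an $\varepsilon$-net of the unit vectors in $\mathcal C$, which has at most $C\varepsilon^{1-s}$ points by (F2). ∎

**Lemma B.4.** *For $q\times q$ matrices $A$ and standard Gaussian $Z$, put $h(AA^\top)=\mathbb E\log|\det(Z+A)|$. For $\Omega,\Omega'\succeq0$,*
$$h(\Omega+\Omega')-h(\Omega)\ge\frac{c\operatorname{tr}\Omega'}{1+\|\Omega+\Omega'\|_2}.$$

*Proof.* By orthogonal invariance, $h$ depends only on the eigenvalues $\omega_i$ of its argument, and we may take $A=\operatorname{diag}(\sqrt{\omega_i})$. Let $\nu$ be a unit normal to the rows other than row $i$. The part of $h$ that depends on $\omega_i$ is $\mathbb E\psi(\omega_i\nu_i^2)$, where $\psi(x)=\mathbb E\log|N(0,1)+\sqrt x|$. We have
$$\psi'(x)=\frac{e^{-x/2}}{2\sqrt x}\int_0^{\sqrt x}e^{t^2/2}\,dt\ge\frac c{1+x}.$$

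Moreover $\nu_i^2=1/(1+\|B^{-1}z\|^2)$, where $B$ is $Z+A$ without row and column $i$, and $z$ is standard Gaussian. Each row of $B^{-1}$ has norm equal to the reciprocal of the distance from one column of $B$ to the span of the others. That distance is conditionally the absolute value of a Gaussian of variance one. Hence $\|B^{-1}\|$ is tight and $\mathbb E\nu_i^2\ge c$.

Thus $\partial h/\partial\omega_i\ge c/(1+\omega_i)$. Adding $\Omega'$ decreases no ordered eigenvalue and increases their sum by $\operatorname{tr}\Omega'$, which proves the lemma. ∎

**Lemma B.5.** *Let $k\ge s$, $n\ge3$ and $d_1\ge1536\,Md_2$. There are estimates $F_2,\dots,F_M$ and a scale-invariant function $K^*$ such that $\mathbb E\,K^*(Z)^{2\alpha+1}<\infty$ and, for $Z$ outside a null set, $\kappa(Z)\le K^*(Z^*)$ whenever $\operatorname{rank}(Z-Z^*)\le1$.*

*Proof.* Put $N=n-2$ and $d'=64Md_2$. Then $d'\le d_1/24\le Np/8$. Let $Y'$ be the first $d'$ rows of the matricized residuals, and let $Z'$ be the corresponding $d'\times Np$ block of $Z$. Rescale so that $\det L_m=1$ for $m\ge2$.

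*The estimator.* Among products $F=\otimes_{m\ge2}F_m$ with $\det F_m=1$, choose one that minimizes
$$\log\det\big(Y'((FF^\top)^{-1}\otimes I_N)Y'^\top\big)$$
to within 1. Choose arbitrarily if the infimum is $-\infty$.

For $g=\otimes_{m\ge2}g_m$ with $\det g_m=1$, let $\kappa(g)$ be its condition number and $\Lambda_g=(gg^\top)^{-1}\otimes I_N$. Define
$$f_Z(g)=\log\frac{\det(Z'\Lambda_gZ'^\top)}{\det(Z'Z'^\top)},\qquad K^*(Z)=\sup\{\kappa(g):\ f_Z(g)\le1+2\log\kappa(g)\},$$
with $K^*=\infty$ if $Z'$ is rank deficient. The objective equals $f_Z(\otimes_mL_m^{-1}F_m)$ plus a term free of $F$, and $f_Z(I)=0$. So the chosen $g=\otimes_mL_m^{-1}F_m$ has $f_Z(g)\le1$.

The function $f_Z$ depends only on the row space of $Z'$. After a rank-one change, the old and new row spaces share a subspace of dimension $d'-1$. Taking Schur complements with respect to this subspace gives $|f_Z(g)-f_{Z^*}(g)|\le2\log\kappa(g)$. Hence $\kappa(Z)\le K^*(Z^*)$. If the infimum is $-\infty$, the same comparison gives $K^*(Z^*)=\infty$.

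*The moment bound.* For $h=(h_1,g)\in GL(d')\times\prod_{m\ge2}SL(d_m)$, let $p_h$ be the density of $h_1Z'(g^\top\otimes I_N)$. Suppose that $f_Z(g)\le1+2\log\kappa(g)$, and take $h_1=(Z'\Lambda_gZ'^\top)^{1/2}$. Then
$$\frac{p_h}{p_I}(Z')=e^{-Npf_Z(g)/2}\det(Z'Z'^\top)^{-Np/2}\,e^{(\|Z'\|^2-d')/2}\ge c\,\kappa(g)^{-Np}.$$
The data whitened by $h$ have squared norm $d'$. So this bound persists, with another constant, when $h$ is multiplied on the right by a fixed compact neighborhood of the identity. Integrating against Haar measure gives, for $b=6Np\ge2\alpha+1$,
$$\mathbb E\,(K^*)^b\le C\int\kappa(g)^{b+Np/2}\Big(\int\sqrt{p_hp_I}\Big)\,dh. \tag{8}$$

Let $a^{(m)}_i$ be the log singular values of the $m$th factor of $h$. Let $u_m$ be the average of $|a_i^{(m)}|$ over $i$, and put $u=\max_mu_m$. Write $\bar u$ for the average of $|\sum_ma^{(m)}_{i_m}|$ over all index tuples.

The $a^{(m)}$ with $m\ge2$ have mean zero. Jensen's inequality therefore gives $\bar u\ge u_1$ and $\bar u\ge u_m-u_1$, so $\bar u\ge u/2$. Hence
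$$\int\sqrt{p_hp_I}=\prod_{i_1,\dots,i_M}\cosh\Big(\sum_ma^{(m)}_{i_m}\Big)^{-N/2}\le Ce^{-Npd'u/4}.$$
Also $\log\kappa(g)\le Md_2u$. By (F3), the Haar density is at most $Ce^{(d'^2+Md_2^2)u}$. The coefficient of $u$ in the exponent of (8) is thus at most
$$d'^2+Md_2^2+\tfrac{13}2NpMd_2-\tfrac14Npd'\ \le\ \big(\tfrac{15}2-8\big)NpMd_2\ <\ 0.$$
The integral converges. ∎
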